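# Sharp Error Estimates of the Deep Ritz Method for High Order Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tai, Yang and Zhu suggested that the deep mixed residual method recovers high order derivatives better than the deep Ritz method. Their evidence is numerical, together with an upper bound of order $n^{-1/2}$ for the mixed method with $n$ samples. We ask how accurate the second derivatives of a deep Ritz solution actually are, for their Neumann problem and their bounded two-layer ReQU networks of width at least $\sqrt n$. Over a ball of the variation space, the worst-case squared error of the Laplacian has exact order $n^{-(d+3)/(6d+9)}$. For every non-constant solution, however smooth, it is at least of order $n^{-(d+1)/(2d+3)}$, which proves the suggested separation. For each smooth solution, near-minimizers of the empirical energy attain both exponents. We also find the exact worst-case order for ReLU$^k$ networks in $H^2,\dots,H^k$.

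## 1. Introduction

Two common ways of solving an elliptic equation with neural networks avoid differentiating a network twice. The deep Ritz method (DRM) [6] minimizes a Monte Carlo approximation of the energy over networks $\phi$. The mixed residual method [12] introduces a second network $\boldsymbol\psi$ for the gradient and minimizes the residual of the first order system.

Li, Tai, Yang and Zhu [7] analysed the mixed method for two-layer ReQU networks with bounded weights. For the Neumann problem with a solution $u$ in the Barron space $\mathcal B^4$, width $m$ and $n$ samples, their Theorem 2.4 gives

$$\mathbb E\|\operatorname{div}\hat{\boldsymbol\psi}-\Delta u\|_{L^2}^2\lesssim \|u\|_{\mathcal B^4}^2\,(m^{-1}+n^{-1/2}).\tag{1.1}$$

The known estimates for DRM stop at $H^1$, and their experiments show large errors in its Laplacian. They infer that the mixed method is better for high order derivatives. This leaves open whether the Laplacian of a Ritz solution converges at all, and whether it could converge as fast as (1.1).

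The $H^1$ theory of DRM has since been refined. Following [10], bounds of order $n^{-1/2}$ for ReLU$^k$ networks [9] and $n^{-1/2-1/(6d+2)}$ for ReLU networks [20] are available. In [11], the variance of the sampled energy is identified as a source of suboptimal rates, and minimax lower bounds are proved for noisy data. Such bounds apply to all methods at once, so they cannot separate two methods that use the same exact data. Estimates in $H^2$ exist for residual losses [19], and derivative estimates exist for regularized data fitting [8]. We know of no earlier upper or lower rate for the second derivatives of the sampled Ritz minimizer over these networks.

**Main contribution:**

1. We prove a lower bound for the Laplacian error of DRM that holds for every non-constant solution and every near-minimizer. For ReQU networks it is slower than (1.1).
2. We determine the worst-case error of DRM in the Laplacian and in $H^j$, $2\le j\le k$, without logarithmic factors. The lower bound holds for exact minimizers too. For ReQU, it is attained by solutions that are themselves networks with eight neurons.
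3. For ReQU networks and any fixed smooth solution, we show that neither exponent can be improved for near-minimizers.

The cause is that a Ritz minimizer spends its coefficient budget on fitting the quadrature error. This gives the budget a positive price, and a narrow feature of the solution does not lower the energy enough to pay for its neurons.

Several tools come from elsewhere. Locating a constrained minimizer by comparing suprema of the noise follows Chatterjee [3]. Dual certificates, and the principle that a slowly varying certificate excludes nearby spikes of opposite sign, come from super-resolution [2, 5]; see [4] for networks. Our auxiliary $H^1$ estimate is a standard localization argument, and for ReQU its exponent is the regression exponent of [15].

Section 2 gives the setting and the main theorems. Section 3 contains the deterministic error analysis. Section 4 estimates the approximation and quadrature errors and completes the proofs.

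## 2. Preliminaries

Integers $d\ge2$ and $k\ge2$ are fixed, and $\alpha=k-\frac12$. Constants depend only on $d$ and $k$ unless stated otherwise.

### 2.1. Deep Ritz method for the Neumann problem

Let $\Omega=(0,1)^d$, and let $u\in W^{2,\infty}(\Omega)$ solve

$$-\Delta u+u=f\ \text{ in }\Omega,\qquad \partial u/\partial\boldsymbol n=0\ \text{ on }\partial\Omega .$$

Let $P$ denote integration over $\Omega$, and $P_n$ the average over $n$ independent uniform points. Put $Dv=(v,\nabla v)$ and $\|v\|_n^2=P_n|Dv|^2$. The empirical energy is

$$J_n(v)=\tfrac12\|v\|_n^2-P_n(fv).$$

Expanding the square gives

$$J_n(u+e)-J_n(u)=\tfrac12\|e\|_n^2+Z_n(e),\qquad Z_n(e):=P_n(\nabla u\cdot\nabla e+e\,\Delta u).\tag{2.1}$$

By the boundary condition, the integrand of $Z_n(e)$ has mean zero.

### 2.2. Two-layer networks and the variation space

Let $\sigma(z)=\max\{z,0\}^k$, so that $k=2$ is ReQU. For $\theta=(\omega,b)\in\mathbb R^{d+1}$, write

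$$\sigma_\theta(x)=\sigma(\omega\cdot x+b),\qquad |\theta|=\max\{|\omega|_2,|b|\},\qquad \Theta=\{|\theta|=1\}.$$

The trial class is

$$V^m=\Big\{c+\frac1m\sum_{i=1}^m a_i\sigma_{\theta_i}\ :\ |c|\le M/4,\ |a_i|\le M,\ |\theta_i|\le1\Big\}.$$

The variation space $\mathcal K=\mathcal K_k$ consists of the functions $v=\int_\Theta\sigma_\theta\,d\mu$ on $\Omega$, and $\|v\|_{\mathcal K}$ is the least total variation of such a measure $\mu$. We consider solutions in

$$\mathcal U=\{u:\|u\|_{\mathcal K}\le M/2,\ \partial u/\partial\boldsymbol n=0\}.$$

As in [7], $\|u\|_{\mathcal B^s}$ is the infimum of $\int(1+|\xi|_1)^s|\tilde u(\xi)|\,d\xi$ over Fourier representations of $u$ on $\Omega$. The network class of [7] is $V^m$ with $k=2$ and $M=8\|u\|_{\mathcal B^3}$. The next lemma shows that $u\in\mathcal U$ for this choice.

**Lemma 2.1.** *If $k=2$, then $\|\cos(\xi\cdot x+\vartheta)\|_{\mathcal K}\le(1+|\xi|_1)^3$. Hence $\|u\|_{\mathcal K}\le\|u\|_{\mathcal B^3}$.*

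*Proof.* For $\xi\ne0$, put $z=\xi\cdot x/|\xi|_1\in[-1,1]$ and $g(z)=\cos(|\xi|_1z+\vartheta)$. Taylor's formula reads

$$g(z)=g(0)+g'(0)z+\tfrac12g''(0)z^2+\tfrac12\int_0^1\big[g'''(t)\sigma(z-t)-g'''(-t)\sigma(-z-t)\big]dt .$$

Now use $1=\sigma_{(0,1)}$, $4z=\sigma(1+z)-\sigma(1-z)$ and $z^2=\sigma(z)+\sigma(-z)$. ∎

By homogeneity, **we take $M=1$ from now on**. Define

$$\overline V=\{c+w:|c|\le\tfrac14,\ \|w\|_{\mathcal K}\le1\},\qquad \mathcal E=\{e:\|e\|_{\mathcal K}\le2\},$$

and $\mathcal U_\kappa=\{u\in\mathcal U:\|\nabla u\|_{L^\infty}\ge\kappa\}$. The sets $\overline V$ and $\mathcal E$ are convex, symmetric, bounded in $W^{2,\infty}$ and compact in $C^1(\overline\Omega)$. Moreover $V^m\subset\overline V$ and $\overline V-\mathcal U\subset\mathcal E$.

Let $\epsilon_N(F,X)$ be the infimum of the radii for which $2^N$ balls of $X$ cover $F$. We use four known results.

- **(F1)** [17] For $l\ge1$, the unit ball of $\mathcal K_l$ has $\epsilon_N\lesssim N^{-1/2-(2l+1)/(2d)}$ in $L^2(\Omega)$.
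- **(F2)** [16, Theorem 3] Every element of the unit ball of $\mathcal K$ lies within $CN^{-1/2-\alpha/d}$, in $W^{1,\infty}$, of a sum $\sum_{i\le N}a_i\sigma_{\theta_i}$ with $\theta_i\in\Theta$ and $\sum|a_i|\le C$.
- **(F3)** [14, Theorem 1] $\|w\|_{\mathcal K}\lesssim\|w\|_{H^{d/2+\alpha+1}(\mathbb R^d)}$.
- **(F4)** [1] On a cube with side in $[\frac12,1]$, the unit ball of $H^2$ has $\epsilon_N\lesssim N^{-1/d}$ in $H^1$.

The first three sources normalize $|\omega|_2=1$. This gives an equivalent norm: a neuron whose kink meets $\Omega$ can be renormalized at bounded cost, and the other neurons are bounded polynomials on $\Omega$.

### 2.3. Main results

Three scales appear in the estimates:

$$\rho_n=n^{-\frac1{2d+2k-1}},\qquad \lambda_n=\rho_n^{\,d+2\alpha}=\frac{\rho_n^{\alpha}}{\sqrt n}=\frac1{n\rho_n^d},\qquad h_n=\lambda_n^{\frac1{2k-1}} .$$

Fix widths $m=m(n)$ and optimization tolerances $\tau_n\ge0$ such that

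$$m^{-1-2/(d+2)}=o(\lambda_n),\qquad \tau_n=o(\lambda_n).\tag{2.2}$$

The width condition holds for all $m\ge n$. For ReQU it holds for all $m\ge\sqrt n$. The set of deep Ritz solutions is

$$\mathcal R_n=\Big\{\phi\in V^m:J_n(\phi)\le\min_{V^m}J_n+\tau_n\Big\}.$$

The choice $\tau_n=0$ gives the exact minimizers.

**Theorem 2.2.** *Let $u\in\mathcal U$ be non-constant and let $\eta>0$. There is $c=c(u,\eta)>0$ such that, for large $n$, with probability at least $1-\eta$,*

$$\|\Delta(\phi-u)\|_{L^2}^2\ \ge\ c\,n^{-\frac{d+2k-3}{2d+2k-1}}\qquad\text{for all }\phi\in\mathcal R_n .$$

**Theorem 2.3.** *For $2\le j\le k$ and large $n$,*

$$\sup_{u\in\mathcal U}\mathbb E\inf_{\phi\in\mathcal R_n}\|\phi-u\|_{H^j}^2\ \asymp\ \sup_{u\in\mathcal U}\mathbb E\sup_{\phi\in\mathcal R_n}\|\phi-u\|_{H^j}^2\ \asymp\ h_n^{2(k-j)+1}.$$

*For $j=2$, the same holds with $\|\Delta(\phi-u)\|_{L^2}$ in place of the $H^2$ norm. The lower bounds are attained by solutions, depending on $n$, that are sums of $2k+4$ neurons.*

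*Moreover, for every sequence $\gamma_n\to0$ there is a single $u\in\mathcal U$ such that $\mathbb E\inf_{\mathcal R_n}\|\Delta(\phi-u)\|_{L^2}^2\ge\gamma_nh_n^{2k-3}$ for infinitely many $n$.*

**Theorem 2.4.** *Let $k=2$, $m\ge\sqrt n$ and $u\in\mathcal U\cap\mathcal B^3$. There are tolerances $\tau_n=o(\lambda_n)$ for which, with probability tending to one, $\mathcal R_n$ contains networks $\phi_1,\phi_2$ with*

$$\|\phi_1-u\|_{H^2}^2\le n^{-\frac{d+1}{2d+3}}(\log n)^5,\qquad \|\Delta(\phi_2-u)\|_{L^2}^2\ge n^{-\frac{d+3}{6d+9}}(\log n)^{-3}.$$

## 3. Error analysis for high order derivatives

The sample is fixed in Sections 3.1 and 3.2.

### 3.1. Upper bound

For $\theta\in\Theta$ and $h\le\frac12$,

$$|\{x\in\Omega:|\omega\cdot x+b|\le h\}|\lesssim h,\tag{3.1}$$

because this set is empty unless $|\omega|_2\ge1/(2\sqrt d)$.

**Lemma 3.1.** *For $e\in\mathcal E$, $2\le j\le k$ and $0<h\le\frac12$,*

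$$\|e\|_{H^j}\lesssim h^{1-j}\big(\|e\|_{H^1}+h^\alpha\big).$$

*Proof.* Convolve $\sigma$ with a smooth kernel, scaled to $[-h,h]$, that reproduces polynomials of degree $k$. Call the result $\sigma^h$. Both $\sigma-\sigma^h$ and $(\sigma^h)^{(k+1)}$ are supported in $[-h,h]$. They satisfy $|(\sigma-\sigma^h)^{(i)}|\lesssim h^{k-i}$ for $i\le k$, and $|(\sigma^h)^{(k+1)}|\lesssim h^{-1}$.

Replace $\sigma$ by $\sigma^h$ in an optimal representation of $e$ to obtain $e^h$. By (3.1),

$$\|e-e^h\|_{H^i}\lesssim h^{\alpha+1-i}\quad(i\le k),\qquad \|e^h\|_{H^{k+1}}\lesssim h^{-1/2}.$$

Now apply the interpolation inequality $\|e^h\|_{H^j}\lesssim h^{1-j}\|e^h\|_{H^1}+h^{k+1-j}\|e^h\|_{H^{k+1}}$. ∎

### 3.2. Lower bound

Let $\bar u$ minimize $J_n$ over $\overline V$, and put $\bar e=\bar u-u$ and $J_n^*=J_n(\bar u)$. The dual certificate and its height are

$$p(\theta)=J_n'(\bar u)[\sigma_\theta]=P_n(D\bar e\cdot D\sigma_\theta)+Z_n(\sigma_\theta),\qquad \Lambda=\max_\Theta|p| .$$

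Thus $|J_n'(\bar u)[v]|\le\Lambda\|v\|_{\mathcal K}$ for all $v\in\mathcal K$.

Let $\theta_t=(\mathbf e_1,-t)$, and consider the spline

$$B_{t,h}(x)=\sum_{i=0}^{k+1}(-1)^i\binom{k+1}{i}\sigma(x_1-t-ih).$$

It vanishes unless $t<x_1<t+(k+1)h$. If its knots lie in $(0,1)$, it satisfies the Neumann condition and $\|B_{t,h}\|_{\mathcal K}\le2^{k+1}$.

On $\Omega$, the polynomial $x_1^k$ is a single neuron. By continuity of the norm on polynomials of degree at most $k$, we can fix $t_*\in(0,\frac14]$ such that

$$\|(x_1-t)^k\|_{\mathcal K}\le\tfrac32\qquad(0\le t\le t_*).\tag{3.2}$$

**Theorem 3.2.** *Let $a,\delta>0$ and $t\in(0,t_*]$. There are positive constants $c_0,c,n_0$, depending on $a,\delta,t$, such that the following holds for $n\ge n_0$ and $h=c_0h_n$. Suppose that $u\in\mathcal U$ equals $aB_{t,h}$ on $\{t-h<x_1<t+2h\}$, and that*

$$\Lambda\ge\delta\lambda_n,\qquad |p(\pm\theta)-p(\pm\theta_t)|\le\Lambda/8\quad\text{whenever }|\theta-\theta_t|\le\delta h_n.\tag{3.3}$$

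*Then every $v\in\overline V$ with $J_n(v)\le J_n^*+c\lambda_n$ satisfies*

$$\|\Delta(v-u)\|_{L^2}^2\ge c\,h_n^{2k-3},\qquad \|v-u\|_{H^j}^2\ge c\,h_n^{2(k-j)+1}\quad(2\le j\le k).$$

The proof needs two lemmas. Set

$$U_\pm=\{\theta\in\Theta:|\theta\mp\theta_t|\le\delta h_n\},\qquad U=U_+\cup U_-,$$

with $n$ so large that $\delta h_n<1$. Let $\iota=1$ on $U_+$ and $\iota=(-1)^{k-1}$ on $U_-$. The first lemma says that near the hyperplane $x_1=t$, a near-minimizer has kinks of essentially one sign.

**Lemma 3.3.** *Assume (3.3). There is a sign $\varepsilon\in\{\pm1\}$ with the following property. If $v=c'+\int\sigma_\theta\,d\mu$ with $|c'|\le\frac14$ and $|\mu|(\Theta)\le1$, then the positive part of $\nu=\varepsilon\iota\,\mu|_U$ satisfies*

$$\nu^+(U)\le 8\,(J_n(v)-J_n^*)/\Lambda .$$

*Proof.* By optimality, $\bar u$ minimizes the linear functional $J_n'(\bar u)$ over $\overline V$. The minimum equals $-\frac14|J_n'(\bar u)[1]|-\Lambda$. Convexity therefore gives

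$$J_n(v)-J_n^*\ \ge\ J_n'(\bar u)[v-\bar u]\ \ge\ \int_\Theta\big(\Lambda\,d|\mu|+p\,d\mu\big).\tag{3.4}$$

The measure on the right is non-negative.

We have $\sigma_{\theta_t}-(-1)^{k-1}\sigma_{-\theta_t}=(x_1-t)^k$. By (3.2), the values of $\iota p$ at $\theta_t$ and $-\theta_t$ differ by at most $\frac32\Lambda$. Choose $\varepsilon$ so that the two values of $\varepsilon\iota p$ have non-negative sum. Both are then at least $-\frac34\Lambda$, and (3.3) gives $\varepsilon\iota p\ge-\frac78\Lambda$ on $U$. Hence the measure in (3.4) dominates $\frac18\Lambda\nu^+$. ∎

To detect kinks, fix non-negative functions $\chi\in C_c^\infty(-1,1)$ and $\zeta\in C_c^\infty((0,1)^{d-1})$ with $\chi(0)=1$ and $\int\zeta=1$. For $h<t$ and $y\in\{t,t+h\}$, define

$$\chi_y(x)=\chi\Big(\frac{x_1-y}h\Big)\zeta(x_2,\dots,x_d),\qquad \Phi_y(v)=\langle\partial_1^{k-1}\Delta v,\chi_y\rangle,$$

with derivatives in the sense of distributions. Integration by parts gives

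$$|\Phi_y(e)|\lesssim h^{3/2-k}\|\Delta e\|_{L^2},\qquad |\Phi_y(e)|\lesssim h^{j-k-1/2}\|e\|_{H^j}\quad(2\le j\le k).\tag{3.5}$$

**Lemma 3.4.** *For $\theta\in U$ we have $0\le\iota(\theta)\Phi_y(\sigma_\theta)\le C$. If $h/(\delta h_n)$ is sufficiently small, then $|\Phi_y(\sigma_\theta)|\le Ch/(\delta h_n)$ for $\theta\in\Theta\setminus U$.*

*Proof.* The value is zero if $\omega=0$. Otherwise let $H_\theta=\{\omega\cdot x+b=0\}$. Since $\sigma^{(k+1)}$ is $k!$ times the Dirac mass,

$$\Phi_y(\sigma_\theta)=k!\,\omega_1^{k-1}|\omega|_2\int_{H_\theta}\chi_y\,dS.\tag{3.6}$$

This proves the first assertion.

Write $\omega=(\omega_1,\omega')$, and suppose that $H_\theta$ meets the support of $\chi_y$. Then $|b+\omega_1t|\lesssim h+|\omega'|_2$, so $|\theta-\omega_1\theta_t|\lesssim h+|\omega'|_2$. Since $|\theta|=|\theta_t|=1$, it follows that

$$\min_\pm|\theta\mp\theta_t|\lesssim h+|\omega'|_2 .$$

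If $\theta\notin U$ and $h/(\delta h_n)$ is small, this forces $|\omega_i|\gtrsim\delta h_n$ for some $i\ge2$. View $H_\theta$ as a graph over the coordinates other than $x_i$. The integral in (3.6) is then at most $Ch/|\omega_i|$. ∎

*Proof of Theorem 3.2.* By Lemma 3.4, we can choose $c_0$ so that $|\Phi_y(\sigma_\theta)|\le a/4$ outside $U$. Represent $v$ as in Lemma 3.3. If $c$ is small, then for both $y=t$ and $y=t+h$,

$$\varepsilon\Phi_y(v)\le\int_U\iota\,\Phi_y(\sigma_\theta)\,d\nu+\frac a4\le\frac{8Cc}{\delta}+\frac a4\le\frac a2 .$$

On the other hand, (3.6) gives $\Phi_t(u)=a\,k!$ and $\Phi_{t+h}(u)=-a\,(k+1)!$. So $\varepsilon\Phi_y(u)\ge a$ for one of the two values of $y$, and for that value $|\Phi_y(v-u)|\ge a/2$. Apply (3.5) and decrease $c$ if necessary. ∎

### 3.3. Comparison with the mixed residual method

For ReQU networks with $m\ge\sqrt n$, the squared errors in the Laplacian compare as follows.

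| Method | Solutions | Order |
|---|---|---|
| Mixed method [7] | $u\in\mathcal B^4$ | at most $n^{-1/2}$ |
| DRM, Theorem 2.2 | every non-constant $u\in\mathcal U$ | at least $n^{-\frac12+\frac1{4d+6}}$ |
| DRM, Theorem 2.3 | worst case over $\mathcal U$ | exactly $n^{-\frac16-\frac1{4d+6}}$ |

By Lemma 2.1, the first two rows both apply to every non-constant $u\in\mathcal B^4$ with homogeneous Neumann data, using the coefficient bounds of [7]. The ratio of the expected squared errors therefore grows at least like $n^{1/(4d+6)}$. This covers the test solution $\sum_i\cos\pi x_i$ of [7], and any improvement of (1.1) widens the gap. The separation comes from the quadrature error, which is the term left out of the comparison in [7, Section 3.3].

Our results concern a fixed training sample and widths satisfying (2.2). They do not cover the resampled ResNets in the experiments of [7]. For a fixed smooth solution, the exponent of the *exact* minimizer lies between those in the last two rows, and we do not determine it.

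## 4. Approximation and quadrature errors of the empirical energy

### 4.1. Approximation error

**Lemma 4.1.** *For every sample and every $w\in\overline V$, there is $\phi\in V^m$ with*

$$J_n(\phi)-J_n^*\le3\,(J_n(w)-J_n^*)+Cm^{-1-2/(d+2)},\qquad \|\phi-w\|_{H^2}^2\le C/m .$$

The proof is in Appendix A. Taking $w=\bar u$ and using (2.2), we obtain

$$J_n(\phi)\le J_n^*+o(\lambda_n)\qquad\text{for all }\phi\in\mathcal R_n,\tag{4.1}$$

uniformly in the sample and in $u\in\mathcal U$.

### 4.2. Upper estimates of the quadrature error

Bernstein's inequality and a union bound show that, for a set of at most $2^N$ functions $g$ with $N\ge1$,

$$\big(\mathbb E\max_g|(P_n-P)g|^2\big)^{1/2}\lesssim\sqrt{\frac Nn}\,\max_g\|g\|_{L^2}+\frac Nn\max_g\|g\|_{L^\infty}.\tag{4.2}$$

Suppose that $\theta\mapsto q_\theta\in C^1(\overline\Omega)$ is bounded and Lipschitz on a bounded subset of $\mathbb R^{d+1}$, with all bounds independent of $n$. Applying (4.2) on a $1/n$-net gives

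$$\mathbb E\sup_\theta|Z_n(q_\theta)|\lesssim\sqrt{\frac{\log n}n}\,\sup_\theta\|q_\theta\|_{H^1}+\frac{\log n}n.\tag{4.3}$$

For $e\in\mathcal E$, every component of $De$ is bounded in $\mathcal K_{k-1}$. For $e$ itself, this follows from $z_+^k=k\int_0^\infty(z-t)_+^{k-1}dt$. Hence (F1) gives

$$\epsilon_N(\mathcal E,H^1)\lesssim N^{-1/2-\alpha/d}.\tag{4.4}$$

**Lemma 4.2.** *Let $0\in F\subset\mathcal E$. Let $(g_e)_{e\in F}$ be functions with $g_0=0$ and $|g_e-g_{e'}|\le L|De-De'|$ pointwise. Then*

$$\Big(\mathbb E\sup_{e\in F}|(P_n-P)g_e|^2\Big)^{1/2}\lesssim L\big(\Gamma(F)+o(\lambda_n)\big),$$

*where the $o(\lambda_n)$ term depends only on $n,d,k$, and*

$$\Gamma(F)=\frac1{\sqrt n}\Big(\sup_{e\in F}\|e\|_{H^1}+\sum_{i\ge0}2^{i/2}\epsilon_{2^i}(F,H^1)\Big).$$

The proof is in Appendix B. For $A\ge1$, let

$$F_A=\{e\in\mathcal E:\|e\|_{H^1}\le A\sqrt{\lambda_n}\}.$$

In terms of the dyadic variable $s=2^i\rho_n^d$, we have $\sqrt{2^i/n}=\sqrt{s\lambda_n}$ and $(2^i)^{-1/2-\alpha/d}=s^{-1/2-\alpha/d}\sqrt{\lambda_n}$. So (4.4) yields

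$$\Gamma(F_A)\lesssim\lambda_n\sum_s\min\{As^{1/2},s^{-\alpha/d}\}\lesssim A^{\frac{2\alpha}{d+2\alpha}}\lambda_n.\tag{4.5}$$

**Lemma 4.3.** *For $u\in\mathcal U$ there is a random variable $X$ with $\mathbb EX\le C$ such that*

$$\|e\|_{H^1}^2+\|e\|_n^2+|Z_n(e)|\le X\lambda_n$$

*whenever $u+e\in\overline V$ and $J_n(u+e)\le J_n(u)+\lambda_n$. In particular, $J_n(u)-J_n^*\le X\lambda_n$.*

*Proof.* Put

$$W(e)=\big|\|e\|_n^2-\|e\|_{H^1}^2\big|+|Z_n(e)|,\qquad Y=\lambda_n^{-1}\sum_{i\ge0}2^{-i}\sup_{F_{2^i}}W .$$

Apply Lemma 4.2 to $g_e=|De|^2$ and to $g_e=\nabla u\cdot\nabla e+e\Delta u$. The exponent in (4.5) is less than one, so $\mathbb EY^2\le C$.

Every $e\in\mathcal E$ satisfies $W(e)\le Y(\lambda_n+2\sqrt{\lambda_n}\|e\|_{H^1})$. Under the hypothesis, (2.1) gives $\frac12\|e\|_{H^1}^2\le\lambda_n+W(e)$. Hence both $\|e\|_{H^1}^2$ and $W(e)$ are at most $C(1+Y^2)\lambda_n$. The last assertion follows from (2.1) with $e=\bar e$. ∎

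### 4.3. Lower estimate of the quadrature error and the certificate

We next show that extra coefficient budget lowers the empirical energy. In this subsection, constants may depend on $\kappa$.

**Lemma 4.4.** *For $\kappa>0$ there are $c_1,C_1>0$ with the following property. For each fixed $T>0$, with probability tending to one uniformly in $u\in\mathcal U_\kappa$, there is a function $w$ with*

$$\|w\|_{\mathcal K}\le C_1T^{d+\alpha},\qquad J_n(u+w)\le J_n(u)-c_1T^d\lambda_n .$$

*Proof.* Since $\nabla u$ is uniformly Lipschitz, $|\nabla u|\ge\kappa/2$ on a subcube whose side depends only on $\kappa$. Let $\rho=\rho_n/T$. Place $\asymp\rho^{-d}$ disjoint balls of radius $\rho$, with centres $y_i$, in that subcube. Fix a non-zero smooth radial function $\varphi$ supported in the unit ball, and put $\varphi_i(x)=\varphi((x-y_i)/\rho)$.

On the $i$th ball,

$$g_i:=\nabla u\cdot\nabla\varphi_i+\varphi_i\Delta u=\nabla u(y_i)\cdot\nabla\varphi_i+O(1).$$

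Thus $Pg_i=0$, $Pg_i^2\asymp\rho^{d-2}$ and $|g_i|\lesssim\rho^{-1}$. Since $n\rho^d\to\infty$, for large $n$ we have

$$\mathbb EZ_n(\varphi_i)^2\asymp\rho^{d-2}/n,\qquad \mathbb EZ_n(\varphi_i)^4\lesssim(\rho^{d-2}/n)^2 .$$

Hölder's inequality gives $\mathbb E|Z_n(\varphi_i)|\gtrsim\rho^{d/2-1}n^{-1/2}$. Therefore $Y=\sum_i|Z_n(\varphi_i)|$ has mean at least $c\rho^{-d/2-1}n^{-1/2}$.

Replacing one sample point changes $Y$ by at most $C/(n\rho)$. By the Efron–Stein inequality,

$$\operatorname{Var}Y\lesssim\frac1{n\rho^2}\lesssim\rho^d(\mathbb EY)^2 .$$

So $Y\ge\frac12\mathbb EY$ with probability tending to one.

Take $w=-a\sum_i\operatorname{sign}(Z_n(\varphi_i))\varphi_i$, where $a=c'\rho^{1-d/2}n^{-1/2}$ and $c'$ is a small constant. On the event above, (2.1) gives

$$J_n(u+w)-J_n(u)\le Ca^2\rho^{-2}-aY\le-\frac{c_1}{n\rho^d}=-c_1T^d\lambda_n .$$

The supports are disjoint, so $\|w\|_{H^s(\mathbb R^d)}\lesssim a\rho^{-s}$ for each integer $s\ge0$, and by interpolation for each real $s\ge0$. Now (F3) gives $\|w\|_{\mathcal K}\lesssim\rho^{-d-\alpha}n^{-1/2}=T^{d+\alpha}$. ∎

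**Lemma 4.5.** *For $\kappa>0$ there are $\delta>0$ and $n_0$ such that, for each $n\ge n_0$, $u\in\mathcal U_\kappa$ and $t\in(0,t_*]$, condition (3.3) holds with probability at least $\frac12$.*

*Proof.* We first bound $\Lambda$ from below. Choose $A$ so that the variable in Lemma 4.3 satisfies $X\le A$ with probability at least $\frac34$. Apply Lemma 4.4 with $c_1T^d=A+1$. The function $u+w$ need not lie in $\overline V$, but on both events convexity gives

$$-\lambda_n\ge J_n(u+w)-J_n(\bar u)\ge J_n'(\bar u)[w-\bar e]\ge-\Lambda\,(2+C_1T^{d+\alpha}).$$

Hence $\Lambda\ge c_2\lambda_n$ for some $c_2>0$.

Next we bound the oscillation of $p$. Let $r=\delta_1h_n$, with $\delta_1\le1$ to be chosen. Let $\varphi$ be a smooth kernel supported in $\{\vartheta\in\mathbb R^{d+1}:|\vartheta|<1\}$ that reproduces polynomials of degree $k$. Set

$$p_r(\theta)=\int p(\theta-r\vartheta)\varphi(\vartheta)\,d\vartheta,\qquad q_\theta=\sigma_\theta-\int\sigma_{\theta-r\vartheta}\,\varphi(\vartheta)\,d\vartheta .$$

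Homogeneity gives $|p(\theta)|\le\Lambda|\theta|^k$, so $|\nabla p_r|\le C\Lambda/r$ for $|\theta|\le2$.

Let $|\theta\mp\theta_t|\le r$. Outside the slab $\Sigma=\{|x_1-t|\le2(\sqrt d+1)r\}$, the map $\vartheta\mapsto\sigma_{\theta-r\vartheta}(x)$ is a polynomial of degree at most $k$ on the unit ball. Hence $q_\theta$ vanishes there. On $\Sigma$ we have $|Dq_\theta|\lesssim r^{k-1}$.

Since $nr\to\infty$, Chebyshev's inequality gives $P_n(\Sigma)\le Cr$ with probability tending to one. In that case

$$\|q_\theta\|_{H^1}+\|q_\theta\|_n\lesssim r^\alpha=\delta_1^\alpha\sqrt{\lambda_n}.$$

Also $n\lambda_n/\log n\to\infty$, so (4.3) gives $\mathbb E\sup_\theta|Z_n(q_\theta)|=o(\lambda_n)$. With total probability at least $\frac34-o(1)$, we therefore have $\Lambda\ge c_2\lambda_n$ and, for all these $\theta$,

$$|p(\theta)-p_r(\theta)|\le\|\bar e\|_n\|q_\theta\|_n+|Z_n(q_\theta)|\le\big(C\sqrt A\,\delta_1^\alpha+o(1)\big)\lambda_n .$$

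Fix $\delta_1$ so that the right side is at most $c_2\lambda_n/32$ for large $n$. Then fix $\delta\le\min\{\delta_1,c_2\}$ so small that $p_r$ changes by at most $\Lambda/16$ over a distance $\delta h_n$. The triangle inequality gives (3.3). ∎

### 4.4. Proofs of the main results

**Proof of Theorem 2.2.** Apply Lemma 4.4 with $T$ so small that $C_1T^{d+\alpha}\le\frac12$. Then $u+w\in\overline V$. By (2.1), (4.1) and Lemma 4.3, there are $c_3>0$ and $A\ge1$ such that, for large $n$, with probability at least $1-\eta/2$,

$$\phi-u\in F_A\quad\text{and}\quad Z_n(\phi-u)\le-c_3\lambda_n\qquad\text{for all }\phi\in\mathcal R_n.\tag{4.6}$$

We show that an error with a small Laplacian cannot make $Z_n$ so negative. For $0<\delta<\frac14$, let

$$G_\delta=\{e\in F_A:\|\Delta e\|_{L^2}\le\delta\sqrt{\lambda_n}/\rho_n\},\qquad\Omega_\delta=(\delta,1-\delta)^d .$$

Take a cutoff $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\Omega_\delta$. The identity $\|\nabla^2(\zeta e)\|_{L^2}=\|\Delta(\zeta e)\|_{L^2}$ shows that, for $e\in G_\delta$ and large $n$,

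$$\|e\|_{H^2(\Omega_\delta)}\le\|\Delta e\|_{L^2}+C_\delta\|e\|_{H^1}\le2\delta\sqrt{\lambda_n}/\rho_n .$$

We cover these restrictions using (F4).

The rest of $\Omega$ is a union of $2d$ slabs of thickness $\delta$. Composition with the affine map from $\Omega$ onto such a slab is bounded on $\mathcal K_{k-1}$, uniformly in $\delta$, and the map has Jacobian $\delta$. On each slab, the bound (4.4) therefore improves by a factor $\sqrt\delta$. Taking products of the coverings gives

$$\epsilon_N(G_\delta,H^1)\lesssim\delta\sqrt{\lambda_n}\,\rho_n^{-1}N^{-1/d}+\sqrt\delta\,N^{-1/2-\alpha/d}.$$

Combining this with the bounds used in (4.5), we obtain

$$\frac{\Gamma(G_\delta)}{\lambda_n}\lesssim A\rho_n^{d/2}+\sum_s\min\big\{As^{1/2},\ s^{-\alpha/d},\ \delta s^{1/2-1/d}+\sqrt\delta\,s^{-\alpha/d}\big\}.$$

For $R>1$, the terms with $s\notin[1/R,R]$ contribute at most $C(AR^{-1/2}+R^{-\alpha/d})$. The remaining terms contribute at most $C_R\sqrt\delta$.

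Choose $R$ large and then $\delta$ small. By Lemma 4.2 and Markov's inequality, for large $n$ we have $\sup_{G_\delta}|Z_n|<c_3\lambda_n$ with probability at least $1-\eta/2$. Together with (4.6), this shows that $\phi-u\notin G_\delta$. Hence $\|\Delta(\phi-u)\|_{L^2}^2>\delta^2\lambda_n/\rho_n^2$ for all $\phi\in\mathcal R_n$, which is the claim. ∎

**Proof of Theorem 2.3.** By (4.1), Lemma 4.3 applies to all $\phi\in\mathcal R_n$ when $n$ is large. Lemma 3.1 with $h=h_n$ gives

$$\|\phi-u\|_{H^j}^2\lesssim(1+X)\,h_n^{2-2j}\lambda_n=(1+X)\,h_n^{2(k-j)+1}.$$

Taking expectations proves the upper bounds.

For the lower bounds, put $a=2^{-k-3}$, $B_*=B_{1/2,\,1/(4k+4)}$ and $\kappa=a\|\nabla B_*\|_{L^\infty}$. Take $\delta$ from Lemma 4.5, and then $c_0$ from Theorem 3.2 with $t=t_*$. For large $n$, the function

$$u=aB_*+aB_{t_*,\,c_0h_n}$$

lies in $\mathcal U_\kappa$ and has $2k+4$ neurons. By Lemma 4.5 and (4.1), with probability at least $\frac12$, Theorem 3.2 applies to every $\phi\in\mathcal R_n$. This proves the lower bounds.

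For the last assertion, let $t_i=2^{-i}t_*$ and $a_i=2^{-i}a$ for $i\ge1$. Let $c_0^{(i)},c^{(i)}$ be the constants of Theorem 3.2 for $(a_i,\delta,t_i)$. All thresholds on $n$ in the preceding argument are uniform in $u\in\mathcal U_\kappa$. We can therefore choose increasing $n_i$ beyond these thresholds such that

$$\gamma_{n_i}\le c^{(i)}/2,\qquad h^{(i)}:=c_0^{(i)}h_{n_i}\le t_i/(4k+4).$$

The intervals $[t_i-h^{(i)},\,t_i+(k+1)h^{(i)}]$ are disjoint and lie in $(0,\frac12)$. Hence $u=aB_*+\sum_ia_iB_{t_i,h^{(i)}}$ belongs to $\mathcal U_\kappa$, and the preceding argument applies to it at each $n_i$. ∎

**Proof of Theorem 2.4.** Write $\ell=\log n$, and use $O_P$ and $o_P$ for bounds in probability. It suffices to construct $w_1,w_2\in\overline V$ with $J_n(w_i)-J_n^*=o_P(\lambda_n)$ and

$$\|w_1-u\|_{H^2}^2=O_P(\ell^4\lambda_n/\rho_n^2),\qquad\|\Delta(w_2-u)\|_{L^2}^2\gtrsim h_n/\ell^2 .$$

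Indeed, Lemma 4.1 turns them into networks at a squared $H^2$ cost $O(n^{-1/2})$, which is negligible against both rates. Their energy excess remains $o_P(\lambda_n)$. It is therefore bounded, with probability tending to one, by some deterministic $\tau_n=o(\lambda_n)$.

*Construction of $w_2$.* The function $B=\frac1{16}B_{1/2,h_n}$ satisfies $\|B\|_{\mathcal K}\le\frac12$, $\|B\|_{H^1}^2\lesssim h_n^3=\lambda_n$ and $\|\Delta B\|_{L^2}^2\asymp h_n$. Put

$$w_\pm=(1-\ell^{-1})\bar u+\ell^{-1}(u\pm B)\in\overline V .$$

Convexity, (2.1) and Lemma 4.3 give $\mathbb E(J_n(w_\pm)-J_n^*)\lesssim\lambda_n/\ell$. Since $w_+-w_-=2B/\ell$, one of the two can serve as $w_2$.

*Construction of $w_1$.* Fix a probability density $\zeta\in C_c^\infty(\Omega)$. For $0<r\le\frac12$, define

$$S_rv(x)=\int v\big((1-r)x+ry\big)\zeta(y)\,dy .$$

This operator fixes constants and moves the parameters of each neuron by $O(r)$. So $S_r\overline V\subset(1+Cr)\overline V$, and $S_r$ is uniformly bounded on $\mathcal K$. A change of variables and an integration by parts in $y$ give

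$$\|S_rv\|_{H^1}\le(1+Cr)\|v\|_{H^1},\qquad\|S_rv\|_{H^2}\lesssim r^{-1}\|v\|_{H^1}.\tag{4.7}$$

Also $\|u-S_ru\|_{\mathcal K}\to0$ as $r\to0$. For a single cosine this follows from (F3), and for $u\in\mathcal B^3$ it follows from Lemma 2.1 and dominated convergence.

Take $r=\rho_n/\ell$ and

$$S=(1+\ell^{-1})S_{r/(\ell+1)}-\ell^{-1}S_r .$$

Then $u+S\bar e=S\bar u+(u-Su)\in(1+\gamma)\overline V$ for a deterministic $\gamma=\gamma(n)\to0$. Since $u\in\frac12\overline V$, the function

$$w_1=2\gamma u+(1-2\gamma)(u+S\bar e)$$

belongs to $\overline V$. Its error is $e=(1-2\gamma)S\bar e$. The required $H^2$ bound follows from (4.7) and Lemma 4.3.

It remains to compare the energies, and we begin with the linear term in (2.1). For $\theta\in\Theta$, we have $|D(I-S)\sigma_\theta|\lesssim r$ everywhere. Where $|\omega\cdot x+b|>Cr$, the neuron is a polynomial of degree at most two on the averaging region. The terms of first order in $r$ cancel by the choice of $S$, so the bound there improves to $Cr^2$. By (3.1), $\|(I-S)\sigma_\theta\|_{H^1}\lesssim r^{3/2}$. Hence (4.3) gives

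$$\mathbb E\sup_{\theta\in\Theta}|Z_n((I-S)\sigma_\theta)|\lesssim\lambda_n/\ell+\ell/n=o(\lambda_n).$$

Since $\|\bar e\|_{\mathcal K}\le2$ and $Z_n(\bar e)=O_P(\lambda_n)$, we obtain $Z_n(e)=Z_n(\bar e)+o_P(\lambda_n)$.

For the quadratic term, fix $A$. Compactness of $\mathcal E$ in $C^1$ implies $\sup_{v\in F_A}\|Dv\|_{L^\infty}\to0$. So Lemma 4.2 applies to $g_v=|Dv|^2$ with $L=o(1)$, and (4.5) gives

$$\sup_{v\in F_A}\big|\|v\|_n^2-\|v\|_{H^1}^2\big|=o_P(\lambda_n).$$

By (4.7), $\|e\|_{H^1}\le(1+o(1))\|\bar e\|_{H^1}=O_P(\sqrt{\lambda_n})$. Therefore $\|e\|_n^2\le\|\bar e\|_n^2+o_P(\lambda_n)$. Now (2.1) gives $J_n(w_1)-J_n^*=o_P(\lambda_n)$. ∎

## References

[1] M. Sh. Birman and M. Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sb., 2 (1967).

[2] E. J. Candès and C. Fernandez-Granda, *Towards a mathematical theory of super-resolution*, Comm. Pure Appl. Math., 67 (2014).

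[3] S. Chatterjee, *A new perspective on least squares under convex constraint*, Ann. Statist., 42 (2014).

[4] L. Del Grande, C. Brune and M. Carioni, *A dual certificate approach to sparsity in infinite-width shallow neural networks*, arXiv:2603.17785.

[5] V. Duval and G. Peyré, *Exact support recovery for sparse spikes deconvolution*, Found. Comput. Math., 15 (2015).

[6] W. E and B. Yu, *The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems*, Commun. Math. Stat., 6 (2018).

[7] L. Li, X.-C. Tai, J. Yang and Q. Zhu, *Priori error estimate of deep mixed residual method for elliptic PDEs*, arXiv:2206.07474.

[8] Y. Li and S. Lu, *Function and derivative approximation by shallow neural networks*, arXiv:2407.05078.

[9] X. Liu, T. Mao and J. Xu, *Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks*, arXiv:2505.00351.

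[10] J. Lu, Y. Lu and M. Wang, *A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic equations*, arXiv:2101.01708.

[11] Y. Lu, H. Chen, J. Lu, L. Ying and J. Blanchet, *Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality*, arXiv:2110.06897.

[12] L. Lyu, Z. Zhang, M. Chen and J. Chen, *MIM: a deep mixed residual method for solving high-order partial differential equations*, J. Comput. Phys., 452 (2022), 110930.

[13] Y. Makovoz, *Random approximants and neural networks*, J. Approx. Theory, 85 (1996).

[14] T. Mao, J. W. Siegel and J. Xu, *Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform*, arXiv:2408.10996.

[15] R. Parhi and R. D. Nowak, *Near-minimax optimal estimation with shallow ReLU neural networks*, arXiv:2109.08844.

[16] J. W. Siegel, *Optimal approximation of zonoids and uniform approximation by shallow neural networks*, arXiv:2307.15285.

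[17] J. W. Siegel and J. Xu, *Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks*, arXiv:2101.12365.

[18] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[19] N. Tepakbong, J. Fan, X. Zhou and D.-X. Zhou, *$H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems*, arXiv:2607.19167.

[20] X. Xu, Y. Li and Z. Huang, *Refined generalization analysis of the deep Ritz method and physics-informed neural networks*, ICML 2025, arXiv:2401.12526.

## Appendix A. Proof of Lemma 4.1

We use stratified sampling as in [13], arranged so that the coefficient bound does not grow. Write $w=c+\int a\sigma_\theta\,d\pi(a,\theta)$, where $\pi$ is a probability measure on $\{\pm1\}\times\Theta$. Unused mass is placed on a cancelling pair of neurons.

Partition $\{\pm1\}\times\Theta$ into $N\lesssim m^{d/(d+2)}$ cells, on each of which $a$ is constant and $\theta$ varies by at most $m^{-1/(d+2)}$. From each cell $Q$ of positive mass, draw $\lfloor m\pi(Q)\rfloor$ neurons with law $\pi(\cdot\,|Q)$. At most $N$ of the $m$ neurons remain. Draw them from the normalization of the leftover measure $m\pi-\sum_Q\lfloor m\pi(Q)\rfloor\pi(\cdot\,|Q)$. All draws are independent.

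The resulting network $\phi\in V^m$ has mean $w$. Let $\mathbb E'$ denote expectation over the draws. Since $D\sigma_\theta(x)$ is bounded and Lipschitz in $\theta$, for every $x$ we have

$$\mathbb E'|D(\phi-w)(x)|^2\lesssim m^{-2}\big(m\cdot m^{-2/(d+2)}+N\big)\lesssim m^{-1-2/(d+2)} .$$

Because $J_n$ is quadratic, $\mathbb E'J_n(\phi)\le J_n(w)+Cm^{-1-2/(d+2)}$. The neurons are bounded in $H^2$, so $\mathbb E'\|\phi-w\|_{H^2}^2\lesssim1/m$.

Both $J_n(\phi)-J_n^*$ and $\|\phi-w\|_{H^2}^2$ are non-negative. By Markov's inequality, some outcome makes each of them at most three times its mean. ∎

## Appendix B. Proof of Lemma 4.2

We chain with respect to two norms, as in [18]. Fix $\beta$ with

$$\frac{d+2\alpha}{2d+2\alpha}<\beta<\min\Big\{1,\frac{d+2\alpha}{2d}\Big\},$$

so that $n^{-\beta}=o(\lambda_n)$. Rounding the parameters in (F2) to a grid of mesh $N^{-C}$ leaves at most $2^{C'N\log N}$ networks. Hence $\epsilon_N(\mathcal E,W^{1,\infty})\lesssim N^{-\beta}$.

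Intersect coverings in the two norms, and choose a point of $F$ in each cell that meets $F$. This gives maps $\pi_i:F\to F$, taking at most $2^{2^{i+1}}$ values, with

$$\|e-\pi_ie\|_{H^1}\le3\epsilon_{2^i}(F,H^1),\qquad\|e-\pi_ie\|_{W^{1,\infty}}\lesssim2^{-i\beta}.$$

Set $\pi_{-1}=0$, choose $I$ with $2^I\le n<2^{I+1}$, and write

$$g_e=\sum_{i=0}^I\big(g_{\pi_ie}-g_{\pi_{i-1}e}\big)+\big(g_e-g_{\pi_Ie}\big).$$

The last term is uniformly at most $CLn^{-\beta}$. The $i$th difference ranges over at most $2^{2^{i+2}}$ functions. By (4.2), its contribution is at most

$$CL\Big(\sqrt{2^i/n}\;\epsilon_{2^{i-1}}(F,H^1)+2^{i(1-\beta)}/n\Big),$$

where the entropy number is replaced by $\sup_F\|e\|_{H^1}$ when $i=0$. Since $\beta<1$, summation over $i$ gives $CL(\Gamma(F)+n^{-\beta})$. ∎
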